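# MIXED VOLUME BOUNDS FOR THE REACHABLE SETS OF THE MINIMAL TIME FUNCTION ASSOCIATED WITH A COLLECTION OF SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a finite collection of compact subsets of $\mathbb R^n$ and a compact convex target, we bound the volume of the sublevel sets of the minimal time function from below by a Steiner-type polynomial with mixed volumes as coefficients. A coefficient involving $k\ge1$ nonconvex sets carries the dimension-free factor $2^{k-1}k!/k^k$. This factor equals $1$ for $k\le 2$, and the inequality for two sets is sharp in every dimension $n\ge2$. For $n$ sets and a one-point target, the factor $1$ can fail once three sets are nonconvex, and the best factor decays exponentially in $k$.

**Keywords:** Minimal time function, Reachable sets, Mixed volumes, Geometric joins.

## 1. Introduction and preliminaries

Let $F$ and $\Omega$ be nonempty subsets of $\mathbb R^n$, $n\ge2$. The least time in which $x$ can be moved to $\Omega$ with one constant velocity from $F$ is

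$$T^F_\Omega(x):=\inf\{t\ge0:(x+tF)\cap\Omega\ne\emptyset\}.$$

For the variational analysis of this function, see [5] [13] and their references. Nguyen and Qin [14] replaced $F$ by a collection $\mathcal U=\{U_1,\dots,U_m\}$, each member of which supplies one leg of a broken line:

$$T_{\mathcal U,\Omega}(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ (x+t_1U_1+\dots+t_mU_m)\cap\Omega\ne\emptyset\}.$$

Luong, Xuan, Nga and Trang [12] computed the Fréchet singular subdifferential of $T_{\mathcal U,\Omega}$ for two sets. Outside the target, their formula assumes that both sets are convex, and it is expressed through the *reachable sets*

$$\mathcal R(t):=\{x:T_{\mathcal U,\Omega}(x)\le t\}.$$

We ask how large these sets must be when convexity is dropped. Suppose that the $U_i$ are compact, and put

$$K_i:=-\operatorname{conv}(U_i\cup\{0\}),\qquad K:=\operatorname{conv}(K_1\cup\dots\cup K_m).$$

Write $|\cdot|$ for volume and $V$ for mixed volume. If all the $U_i$ are convex, then $\mathcal R(t)=\Omega+tK$. For $m=n$ and $\Omega=\{0\}$, monotonicity of $V$ then gives

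$$|\mathcal R(1)|\ge V(K_1,\dots,K_n).\tag{1.1}$$

For nonconvex sets, $\mathcal R(1)$ is only a union of simplices, and it may be null although $|K|>0$. Yet (1.1) is an equality whenever the $U_i$ are singletons and, by Carathéodory's theorem, whenever they all coincide. *Does (1.1) need convexity?*

The aim of this paper is to answer this question. **Inequality (1.1) holds in every dimension if at most two of the sets are nonconvex, and it can fail if three are.** With $k$ nonconvex sets it holds up to the factor

$$\kappa_0:=1,\qquad \kappa_k:=\frac{2^{k-1}k!}{k^k}\quad(k\ge1).$$

Thus $\kappa_1=\kappa_2=1$ and $\kappa_3=8/9$. Since $\kappa_{k+1}/\kappa_k=2(1+1/k)^{-k}$, the sequence is nonincreasing and $\kappa_k\ge(2/e)^{k-1}$ for $k\ge1$. The bound is the top coefficient of a Steiner-type inequality for compact convex targets (Theorem 2.1). A loss exponential in $k$ is unavoidable (Theorem 2.2), although we do not determine the best constant for $k\ge3$.

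The closest earlier results known to us come from convex geometry.

- The set $\mathcal R(1)$ in (1.1) is a *geometric join*, that is, a union of colourful simplices. Bárány, Holmsen and Karasev [3] studied the topology of such sets. Bárány's colourful Carathéodory theorem [2] says that the join of $d+1$ sets in $\mathbb R^d$ contains the intersection of their convex hulls. Corollary 2.2 bounds its volume even when this intersection is empty.
- The volume of iterated sums of a single compact set is studied in [8] [9], and in [10] for $L_p$-sums, which include joins.
- For different sets, Banakh, Jabłońska and Jabłoński [1, Theorem 4] bound the volume of a sum of $n$ continua by one determinant. In the setting of (1.1), this gives $|\mathcal R(1)|\ge n^{-n}|\det(u_1-u_1',\dots,u_n-u_n')|$ for $u_i,u_i'\in U_i\cup\{0\}$. For sufficiently fine finite nets of the unit sphere, that bound is at most $(2/n)^n$, while ours is at least $(c/\sqrt n)^n$ with an absolute constant $c>0$.

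Our proof counts monomials by evaluating them at the roots of a polynomial system, and it borrows several ideas. Monomial bases are related to mixed volumes in [15]. The kernel in Proposition 2.1 is a form of the classical Bezoutian [7], constructed here so that its exponents lie on admissible broken lines. We split it in two by the device of Croot, Lev and Pach [6]. Proposition 2.2 is the usual restriction sequence for a hypersurface, integrated as in the slicing of Okounkov bodies [11].

We now recall the facts that will be used; see [16, Chapters 5 and 7] for mixed volumes. The mixed volume of $n$ compact convex sets is symmetric, translation invariant, Minkowski multilinear and monotone, with $V(C,\dots,C)=|C|$. For segments with edge vectors $d_i$ it equals $|\det(d_1,\dots,d_n)|/n!$. The Alexandrov–Fenchel inequality implies

$$V(C_1,\dots,C_n)^n\ge|C_1|\cdots|C_n|.\tag{1.2}$$

Among the arguments of $V$, the symbol $C[j]$ stands for $j$ copies of $C$, and $K_I$ for the list $(K_i)_{i\in I}$.

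Let $\mathbb T:=(\mathbb C\setminus\{0\})^n$. For a bounded set $S\subset\mathbb R^n$, let $\mathcal L(S)$ be the complex span of the monomials $z^p$, $p\in S\cap\mathbb Z^n$. For $Y\subset\mathbb T$, put

$$h_Y(S):=\dim\{f|_Y:f\in\mathcal L(S)\}.$$

This number is monotone in $S$ and in $Y$, and $h_{\mathbb T}(S)=\#(S\cap\mathbb Z^n)$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^n$. Products and exponentials of vectors, and powers $z^N$ with $N\in\mathbb N$, are taken coordinatewise.

**Fact B.** *Let $r\le n$, let $E_1,\dots,E_r\subset\mathbb Z^n$ be finite sets containing $0$, and let $f_i\in\mathcal L(E_i)$. For almost every choice of the coefficients, $df_1,\dots,df_r$ are linearly independent at each common zero in $\mathbb T$, and, if $r=n$, there are exactly $n!\,V(\operatorname{conv}E_1,\dots,\operatorname{conv}E_n)$ such zeros.*

The first assertion follows from the theorems of Sard and Fubini by varying the constant terms. The second is Bernstein's theorem [4].

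## 2. Volume of the reachable sets of the minimal time function

Throughout this section, $U_1,\dots,U_m$ are nonempty and compact, and $\Omega$ is nonempty and closed. For $I\subset\{1,\dots,m\}$, let $\nu(I)$ be the number of $i\in I$ for which $U_i$ is not convex. The set

$$J:=\Big\{-\sum_{i=1}^m t_iu_i:\ u_i\in U_i,\ t_i\ge0,\ \sum_{i=1}^m t_i\le1\Big\}$$

is compact and star-shaped about $0$. By compactness, the infimum defining $T_{\mathcal U,\Omega}(x)$ is attained whenever it is finite. Hence

$$\mathcal R(t)=\Omega+tJ,\qquad t\ge0.\tag{2.1}$$

We begin with the algebraic estimate that produces $\kappa_k$.

**Proposition 2.1.** *Let $E_1,\dots,E_n\subset\mathbb Z^n$ be finite sets containing $0$, and let $f_i(z)=\sum_{u\in E_i}c_{i,u}z^u$. Let $Z\subset\mathbb T$ be a finite set of common zeros at which $df_1,\dots,df_n$ are linearly independent. For $a=(a_1,\dots,a_n)\in E_1\times\dots\times E_n$, put*

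$$s(a):=\sum_i a_i,\qquad \Pi(a):=\sum_i[0,a_i],\qquad \gamma(a):=\operatorname{sgn}\det(a_1,\dots,a_n)\prod_i c_{i,a_i}.$$

*(i) For almost every $x\in[0,1]^n$, the matrix*

$$M_x(w,z):=\sum_a\ \sum_{\substack{p\in\mathbb Z^n\\ x+p\in\Pi(a)}}\gamma(a)\,w^p\,z^{s(a)-p},\qquad w,z\in Z,\tag{2.2}$$

*is diagonal and invertible.*

*(ii) Let $0\le k\le n$, let $Q$ be a bounded set containing $[-1,1]^n+\sum_{i>k}\operatorname{conv}E_i$, and let*

$$\Sigma:=\Big\{\sum_{i\le k}t_ia_i:\ a_i\in E_i,\ t_i\ge0,\ \sum_{i\le k}t_i\le1\Big\}.$$

*Then $h_Z(\frac k2\Sigma+Q)\ge\frac12\#Z$. If $k=0$, then $h_Z(Q)=\#Z$.*

*Proof.* (i) For $z\in Z$ and $\eta\in\mathbb C^n$, define

$$\mu_z:=\sum_a\gamma(a)z^{s(a)}\mathbf 1_{\Pi(a)},\qquad G_z(\eta):=\int_{\mathbb R^n}\mu_z(y)e^{\langle\eta,y\rangle}dy.$$

Substitute $y=\sum t_ia_i$ in each nondegenerate parallelepiped. Multilinearity of the determinant gives

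$$G_z(\eta)=\det\big(b_1(\eta),\dots,b_n(\eta)\big),\qquad b_i(\eta):=\sum_{u\in E_i}c_{i,u}z^u\Big(\int_0^1e^{t\langle\eta,u\rangle}dt\Big)u.$$

The $l$-th coordinate of $b_i(0)$ is $z_l\,\partial_lf_i(z)$. Hence $G_z(0)\ne0$. Moreover,

$$\langle\eta,b_i(\eta)\rangle=\sum_{u\in E_i}c_{i,u}z^u\big(e^{\langle\eta,u\rangle}-1\big)=f_i(ze^\eta)-f_i(z).$$

If $\eta\ne0$ and $ze^\eta\in Z$, then all the $b_i(\eta)$ lie in one hyperplane. Thus

$$G_z(\eta)=0\quad\text{whenever }\eta\ne0\text{ and }ze^\eta\in Z.\tag{2.3}$$

For each $z\in Z$, choose $\lambda_z\in\mathbb C^n$ with $e^{\lambda_z}=z$. For $w,z\in Z$, consider the bounded $\mathbb Z^n$-periodic function

$$H_{w,z}(x):=\sum_{p\in\mathbb Z^n}\mu_z(x+p)\,e^{\langle\lambda_w-\lambda_z,\,x+p\rangle}.$$

Its Fourier coefficient at $\xi\in\mathbb Z^n$ is $G_z(\lambda_w-\lambda_z-2\pi\sqrt{-1}\,\xi)$. By (2.3), this vanishes unless $w=z$ and $\xi=0$. Therefore, almost everywhere, $H_{z,z}=G_z(0)\neq0$ and $H_{w,z}=0$ for $w\ne z$. Since $H_{w,z}(x)=e^{\langle\lambda_w-\lambda_z,x\rangle}M_x(w,z)$, assertion (i) follows.

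(ii) Fix $x$ as in (i), and put $S:=\frac k2\Sigma+Q$. In each term of (2.2), the two exponents have the form

$$p=\sum_i t_ia_i-x,\qquad q:=s(a)-p=\sum_i(1-t_i)a_i+x,\qquad 0\le t_i\le1.\tag{2.4}$$

If $\sum_{i\le k}t_i\le k/2$, then $p\in S$. Otherwise $\sum_{i\le k}(1-t_i)<k/2$, and $q\in S$. Split $M_x=M'+M''$ according to these two cases. Every column of $M'$ and every row of $M''$ is the restriction to $Z$ of an element of $\mathcal L(S)$. Consequently,

$$\#Z=\operatorname{rank}M_x\le\operatorname{rank}M'+\operatorname{rank}M''\le2h_Z(S).$$

If $k=0$, then $M''=0$, so $\#Z\le h_Z(Q)\le\#Z$. ∎

Next, we show how a convex summand raises the dimension by one. Fix a cube $Q$ centred at $0$. For $Y\subset\mathbb T$, a bounded set $S$ and an integer $d\ge0$, define

$$v_d(Y;S):=\liminf_{r\to+\infty}r^{-d}h_Y(rS+Q),$$

where $r$ is real. This quantity is monotone in $S$, and $v_d(Y;\tau S)=\tau^dv_d(Y;S)$ for $\tau>0$. Since $h_{\mathbb T}(rS+Q)\le|rS+Q+[0,1]^n|$ for compact $S$, we also have

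$$v_n(\mathbb T;S)\le|S|\quad\text{for compact }S.\tag{2.5}$$

**Proposition 2.2.** *Let $P$ be a bounded set containing $0$, and let $f\in\mathcal L(P)$. Let $Y\subset\mathbb T$ be such that $Y\cap\{f\ne0\}$ is dense in $Y$, and put $Y':=Y\cap\{f=0\}$. Suppose that the bounded sets $S_\tau$, $0\le\tau\le\sigma$, satisfy $S_\tau+(\tau'-\tau)P\subset S_{\tau'}$ for $\tau\le\tau'$. Then, for $d\ge1$,*

$$v_d(Y;S_\sigma)\ge v_d(Y;S_0)+\int_0^\sigma v_{d-1}(Y';S_\tau)\,d\tau.$$

*Proof.* The sets $S_\tau$ increase with $\tau$, so all integrands below are monotone. For $r>0$ and integers $0\le l\le r\sigma$, put $S^l:=rS_{l/r}+Q$. Then $S^{l-1}+P\subset S^l$ for $l\ge1$.

The restriction map $\mathcal L(S^l)|_Y\to\mathcal L(S^l)|_{Y'}$ is onto, and its kernel contains $f\cdot\mathcal L(S^{l-1})|_Y$. By the density assumption, multiplication by $f$ is injective on continuous functions on $Y$. Hence

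$$h_Y(S^l)\ge h_Y(S^{l-1})+h_{Y'}(S^l).$$

Summing over $l$ and using monotonicity, we get

$$h_Y(rS_\sigma+Q)\ge h_Y(rS_0+Q)+r\int_0^{\lfloor r\sigma\rfloor/r}h_{Y'}(rS_\tau+Q)\,d\tau.$$

Divide by $r^d$ and apply Fatou's lemma. ∎

We can now prove the main result.

**Theorem 2.1.** *Let $U_1,\dots,U_m\subset\mathbb R^n$ be nonempty compact sets, and let $\Omega$ be nonempty, compact and convex. Then, for all $t\ge0$,*

$$|\mathcal R(t)|\ \ge\ |\Omega|+nV(\Omega[n-1],K)\,t+\sum_{j=2}^{\min\{m,n\}}\binom nj\max_{\#I=j}\Big\{\kappa_{\nu(I)}V(\Omega[n-j],K_I)\Big\}\,t^j.\tag{2.6}$$

*Proof.* We may assume that $t>0$ and, after a translation, that $0\in\Omega$. Call an index $i$ *convex* if the given set $U_i$ is convex, and *discrete* otherwise. These labels, and hence the numbers $\nu(I)$, are kept when the sets are modified below.

*Step 1. Reduction to lattice data.* Let $\delta>0$ and $C:=[-1,1]^n$. Let $E_i$ consist of $0$ and the vertices of all closed cells of the grid $\delta\mathbb Z^n$ that meet $-U_i$. Replace $-U_i$ by $E_i$ if $i$ is discrete, and by $\operatorname{conv}E_i$ if $i$ is convex. Replace $\Omega$ by the convex hull of the cells that meet it.

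The sets $\Omega$, $K_i$ and $K$ grow, so the right side of (2.6) does not decrease. In both cases the new set $-U_i$ lies in the old set $-[0,1]U_i+\delta C$. The new reachable set therefore lies in $\Omega+tJ+(1+t)\delta C$, whose volume tends to $|\Omega+tJ|$ as $\delta\to0$. So it suffices to treat the new data.

Both sides of (2.6) are homogeneous of degree $n$ under a common dilation. We may thus assume that:

- $\Omega$ is a polytope with vertices in $\mathbb Z^n$, and $0\in\Omega$;
- each $E_i\subset\mathbb Z^n$ is finite and contains $0$, and $K_i=\operatorname{conv}E_i$;
- $-U_i=E_i$ for discrete $i$, and $-U_i=K_i$ for convex $i$.

For a convex index $i$, two legs with velocities in $U_i$ can be merged into one. Hence

$$\tau J+\sigma K_i\subset(\tau+\sigma)J,\qquad\tau,\sigma\ge0.\tag{2.7}$$

To treat the linear term, we introduce an auxiliary discrete index $0$, with $E_0:=E_1\cup\dots\cup E_m$ and $K_0:=K$. The set $J$ is left unchanged; note that $[0,1]E_0\subset J$. Put $I_0:=\emptyset$ and $I_1:=\{0\}$. For $j\ge2$, let $I_j\subset\{1,\dots,m\}$ attain the maximum in (2.6). Take the cube $Q$ so large that it contains $C+n\operatorname{conv}(\Omega\cup K)$.

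*Step 2. Choice of polynomials.* Take $f_i\in\mathcal L(E_i)$ for $0\le i\le m$, and $g_1,\dots,g_n\in\mathcal L(\Omega)$. Consider all systems formed by at most $n$ members of this list, where any $f_i(z)$ may be replaced by $f_i(z^N)\in\mathcal L(NE_i)$ with $N\in\mathbb N$. There are countably many such systems. We can therefore fix the coefficients so that the conclusions of Fact B hold for all of them.

In particular, fewer than $n$ members of the list define a complex submanifold of $\mathbb T$, possibly empty. The restriction of any other member to it has nonzero differential at its zeros, and so is nonzero on a dense subset. This verifies the density assumption in each use of Proposition 2.2 below. Put

$$Y_j:=\{z\in\mathbb T:g_{j+1}(z)=\dots=g_n(z)=0\},\qquad0\le j\le n,$$

so that $Y_n=\mathbb T$.

*Step 3. One coefficient.* Fix $0\le j\le\min\{m,n\}$. Let $I'$ be the set of discrete indices in $I_j$, and put $k:=\#I'$ and $D:=n!\,V(\Omega[n-j],K_{I_j})$. We claim that

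$$v_j(Y_j;J)\ge\frac{\kappa_kD}{j!}.\tag{2.8}$$

Let $Y$ be the subset of $Y_j$ on which $f_i=0$ for all $i\in I_j\setminus I'$. It is defined by $n-k$ equations. Add to them the $k$ equations $f_i(z^N)=0$, $i\in I'$. The resulting system has exactly $N^kD$ zeros, all nondegenerate and all in $Y$.

Apply Proposition 2.1(ii) with the added equations listed first. Their supports lie in the sets $NE_i$, so $\Sigma\subset NJ$. For $k\ge1$ we obtain

$$h_Y\Big(\frac{kN}2J+Q\Big)\ge\frac12N^kD.$$

For large $r$, take $N=\lfloor2r/k\rfloor$. As $J$ is star-shaped, it follows that

$$v_k(Y;J)\ge\frac12\Big(\frac2k\Big)^kD=\frac{\kappa_kD}{k!}.\tag{2.9}$$

For $k=0$, the same proposition gives $v_0(Y;J)\ge h_Y(Q)=D=\kappa_0D$.

Now remove the equations $f_i=0$, $i\in I_j\setminus I'$, one at a time. This gives a chain $Y=Y^{(k)}\subset\dots\subset Y^{(j)}=Y_j$. By (2.7), Proposition 2.2 applies at each step with $P=K_i$ and $S_\tau=\tau J$. It yields

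$$v_d(Y^{(d)};J)\ge\int_0^1\tau^{d-1}v_{d-1}(Y^{(d-1)};J)\,d\tau=\frac1d\,v_{d-1}(Y^{(d-1)};J),\qquad k<d\le j.$$

Together with the bound on $v_k(Y;J)$, this proves (2.8).

*Step 4. Adding the target.* Put $\varphi_j(\sigma):=v_j(Y_j;\sigma\Omega+tJ)$. Since $\Omega$ is convex, Proposition 2.2 applies with $P=\Omega$, $f=g_j$ and $S_\tau=\tau\Omega+tJ$. Thus

$$\varphi_j(\sigma)\ge\varphi_j(0)+\int_0^\sigma\varphi_{j-1}(\tau)\,d\tau,\qquad1\le j\le n.$$

Also $\varphi_0(\sigma)\ge\varphi_0(0)$. Induction gives $\varphi_j(\sigma)\ge\sum_{l\le j}\varphi_l(0)\sigma^{j-l}/(j-l)!$. By (2.1) and (2.5),

$$|\mathcal R(t)|\ge\varphi_n(1)\ge\sum_{j=0}^n\frac{t^j\,v_j(Y_j;J)}{(n-j)!}.$$

Inserting (2.8), using $\kappa_0=\kappa_1=1$ and discarding the terms with $j>m$, we obtain (2.6). ∎

For two sets, the case considered in [12], no constant is lost.

**Corollary 2.1.** *Let $U_1,U_2\subset\mathbb R^n$ be any nonempty compact sets, and let $\Omega$ be nonempty, compact and convex. Then, for all $t\ge0$,*

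$$|\mathcal R(t)|\ge|\Omega|+nV(\Omega[n-1],K)\,t+\binom n2V(\Omega[n-2],K_1,K_2)\,t^2.$$

*If $U_i=\{u_i,-u_i\}$ with $u_1,u_2$ linearly independent, equality holds for every such $\Omega$ and every $t$.*

*Proof.* The inequality is (2.6), since $\kappa_0=\kappa_1=\kappa_2=1$. In the stated example, $J=K$ is the parallelogram with diagonals $K_1$ and $K_2$. Its area equals the planar mixed volume $V_H(K_1,K_2)$ in $H:=\operatorname{span}\{u_1,u_2\}$. For compact convex sets $A,B\subset H$, the projection formula [16, Theorem 5.3.1] states that $\binom n2V(\Omega[n-2],A,B)$ is $V_H(A,B)$ times the $(n-2)$-volume of the projection of $\Omega$ onto $H^\perp$. Hence $V(\Omega[n-2],K,K)=V(\Omega[n-2],K_1,K_2)$. As $\dim K=2$, the right side of the inequality is the full Minkowski expansion of $|\Omega+tK|$. ∎

We next turn to nonconvex targets and to geometric joins.

**Corollary 2.2.** *(i) Let $m\ge n$, let the $U_i$ be nonempty and compact, and let $\Omega$ be any nonempty closed set. If $\#I=n$ and $t\ge0$, then*

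$$|\mathcal R(t)|^{1/n}\ge|\Omega|^{1/n}+t\big(\kappa_{\nu(I)}V(K_I)\big)^{1/n}\ge|\Omega|^{1/n}+\frac{2t}e\,V(K_I)^{1/n}.$$

*(ii) Let $d\ge1$, let $X_1,\dots,X_{d+1}\subset\mathbb R^d$ be nonempty and compact, and let $G$ be the union of all sets $\operatorname{conv}\{x_1,\dots,x_{d+1}\}$ with $x_i\in X_i$. Then*

$$|G|\ge\kappa_{d+1}\prod_{i=1}^{d+1}|\operatorname{conv}X_i|^{1/(d+1)},\qquad\text{where }\kappa_{d+1}\ge(2/e)^d.$$

*(iii) For $d=2$, the factor $\kappa_3$ in (ii) can be replaced by $1$, which is best possible.*

*Proof.* Theorem 2.1 with the target $\{0\}$ gives

$$|J|\ge\kappa_{\nu(I)}V(K_I),\qquad\#I=n.\tag{2.10}$$

Assertion (i) follows from (2.1) and the Brunn–Minkowski inequality.

For (ii), take $n=m=d+1$ and $-U_i=X_i\times\{1\}$. Then $J$ and $K_i$ are pyramids of height one over $G$ and $\operatorname{conv}X_i$. Hence $|J|=|G|/n$ and $|K_i|=|\operatorname{conv}X_i|/n$. Apply (2.10) and (1.2).

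For (iii), the grid approximation of Step 1, performed in the plane, allows us to assume that the $X_i$ are finite subsets of $\mathbb Z^2$. Keep $J$ and $K_i$ as in (ii). Apply Fact B and Proposition 2.1(i) with $E_i=\{0\}\cup(X_i\times\{1\})$. By (2.4), each term of $M_x$ satisfies $p+x\in\frac32J$ or $q-x\in\frac32J$. Terms with a common $p$, or with a common $q$, add up to a matrix of rank at most one. Thus, for almost every $x\in[0,1]^3$,

$$6V(K_1,K_2,K_3)\le\#\big((\mathbb Z^3+x)\cap\tfrac32J\big)+\#\big((\mathbb Z^3-x)\cap\tfrac32J\big).$$

The section of $\frac32J$ at height $s\in[0,\frac32]$ has area $s^2|G|$. Integrating over the first two coordinates of $x$, we get, for almost every value $s\in(0,\frac12)$ of the third,

$$6V(K_1,K_2,K_3)\le\big(s^2+(1+s)^2+(1-s)^2\big)|G|.$$

Let $s\to0$. By (1.2), $|G|\ge3V(K_1,K_2,K_3)\ge\prod_i|\operatorname{conv}X_i|^{1/3}$. Equality holds when the three sets coincide, by Carathéodory's theorem. ∎

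It remains to show that the factors $\kappa_k$ in Theorem 2.1 cannot be replaced by $1$ for $k\ge3$. For this we need the following example.

**Proposition 2.3.** *In $\mathbb R^3$, let*

$$-U_1=\{(3,0,1),(0,0,100)\},\quad -U_2=\{(0,1,0),(0,0,-100)\},\quad -U_3=\{(4,0,0),(0,100,0)\}.$$

*Let $d_i$ be the difference of the two points of $-U_i$. Then*

$$6|J|<30395.76<30396=|\det(d_1,d_2,d_3)|\le6V(K_1,K_2,K_3).$$

*Proof.* Write $L=100$. The vectors $(3,0,1-L)$, $(0,1,L)$, $(4,-L,0)$ have determinant $3L^2+4L-4=30396$. Each $K_i$ contains a segment with edge vector $d_i$, which gives the last inequality.

The set $J$ is the union of eight simplices with a vertex at $0$. Five of them are degenerate. The remaining three are

$$\begin{aligned}A&=\operatorname{conv}\{0,(0,0,L),(0,1,0),(4,0,0)\},\\ A'&=\operatorname{conv}\{0,(3,0,1),(0,1,0),(4,0,0)\},\\ B&=\operatorname{conv}\{0,(3,0,1),(0,0,-L),(0,L,0)\}.\end{aligned}$$

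We have $6|A|=4L$ and $6|B|=3L^2$, and

$$A=\Big\{x:\ x_1,x_2,x_3\ge0,\ \frac{x_1}4+x_2+\frac{x_3}L\le1\Big\},$$

$$B=\Big\{x:\ x_1,x_2\ge0,\ x_3\le\frac{x_1}3,\ \frac{x_1}3+\frac{x_1/3-x_3+x_2}L\le1\Big\}.$$

Since $(3,0,1)\in A$, we have $A'\subset A$. Now consider

$$W:=\Big\{x:\ 0\le x_1\le3,\ \ 0\le x_2\le1-\frac{x_1}4,\ \ 0\le x_3\le\frac{x_1}3\Big\}.$$

Its volume is $\int_0^3\frac s3(1-\frac s4)\,ds=\frac34$. Points of $W$ satisfy all the homogeneous inequalities defining $A$ and $B$, and the two remaining linear forms are at most $1+2/L$ on $W$. Hence $(1+2/L)^{-1}W\subset A\cap B$. It follows that

$$6|J|=6|A|+6|B|-6|A\cap B|\le30400-\frac{4.5}{1.02^3}<30395.76.\qquad∎$$

**Theorem 2.2.** *For $0\le k\le n$, let $c(n,k)$ be the largest constant $c$ such that*

$$|\mathcal R(1)|\ge c\,V(K_1,\dots,K_n)$$

*for $\Omega=\{0\}$ and all collections of $n$ nonempty compact subsets of $\mathbb R^n$, at most $k$ of which are nonconvex. Then, with $\theta:=1-7\cdot10^{-6}$,*

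$$(2/e)^k\le\kappa_k\le c(n,k)\le\theta^{\lfloor k/3\rfloor}.$$

*In particular, $c(n,k)=1$ if and only if $k\le2$.*

*Proof.* The lower bound follows from (2.10), because $\kappa_k$ is nonincreasing.

For the upper bound, put $l:=\lfloor k/3\rfloor$ and write $\mathbb R^n=(\mathbb R^3)^l\times\mathbb R^{n-3l}$. Place a copy of the three sets of Proposition 2.3 in each factor $\mathbb R^3$. On each remaining coordinate axis, take the singleton consisting of its unit vector. This collection has $n$ members, of which $3l\le k$ are nonconvex.

For any collection, (2.1) gives

$$\int_{\mathbb R^n}e^{-T_{\mathcal U,\{0\}}(x)}dx=\int_0^\infty e^{-t}|tJ|\,dt=n!\,|J|.$$

For the present collection, $T_{\mathcal U,\{0\}}$ is the sum of the minimal time functions of the factors, so the integral factorizes. Each one-dimensional factor contributes $1$. Therefore $n!\,|J|\le30395.76^{\,l}$.

On the other hand, the segments of Proposition 2.3 and the unit segments on the remaining axes have a block diagonal matrix of edge vectors. Thus $n!\,V(K_1,\dots,K_n)\ge30396^{\,l}$. Since $30395.76/30396<\theta$, the proof is complete. ∎

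**Remark.** For $k\ge3$, the two bounds in Theorem 2.2 do not meet. We know neither the value of $c(3,3)\in[8/9,1)$ nor the exact exponential rate in $k$. We also do not know whether Corollary 2.2(ii) holds with the factor $1$ for $d\ge3$.
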